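\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defin}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rmk}{Remark}[section]

\newcommand{\bx}{\bar{x}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\0}{\mathbf{0}}

\begin{document}

\title{A SHORT PROOF OF EXACT RECOVERY FOR ITERATIVE $\ell_1$ MINIMIZATION}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yin and Xin proved that their iterative $\ell_1$ algorithm for concave sparse
metrics recovers all signals on a given support whenever basis pursuit does.
We give a simpler, self-contained proof. The objective of the algorithm's
subproblem lies above a weighted $\ell_1$ norm and touches it at the signal,
so one use of the hypothesis and one triangle inequality give the theorem.
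The same bound yields their second theorem, on equal-height signals.
\end{abstract}

\section{Introduction}
In compressed sensing \cite{CT,Don}, a sparse vector $\bx\in\Rn$ is to be found
from the measurements $A\bx$, where $A\in\R^{m\times n}$ has few rows. The
standard decoder is basis pursuit \cite{CDS}:
\begin{equation}\label{BP}
\min_{x\in\Rn}\ \|x\|_1 \quad\mbox{s.t.}\quad Ax=A\bx.
\end{equation}
Non-convex decoders replace $\|x\|_1$ by a metric $\sum_i p(|x_i|)$. As in
\cite{YX}, the function $p$ on $[0,\infty)$ is subject to two conditions:
\begin{itemize}
\item it is continuous, concave and non-decreasing;
\item its slope $p'(0+)$ at the origin is finite and positive.
\end{itemize}

Two standard methods minimize such a metric through convex subproblems.
Reweighted $\ell_1$ minimization \cite{CWB} puts weights in (\ref{BP}). The
other method, an instance of the difference of convex functions algorithm (DCA)
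\cite{DCA}, subtracts a linear term from $\|x\|_1$. Le Thi, Pham Dinh, Le and Vo
\cite[Section 6]{LPLV} derive both from DCA and compare their subproblems.

Several results say that such departures from (\ref{BP}) do no harm.
Ga\"{\i}ffas and Lecu\'e \cite{GL} prove this for weights reciprocal to the
magnitudes of the basis pursuit solution, Mansour and Saab \cite{MS} for weights
built from a sufficiently accurate support estimate, and Tran and Webster
\cite{TW} for global minimizers of a class of non-convex metrics. For the method
with a linear term, which they call iterative $\ell_1$ minimization, Yin and Xin
\cite[Theorems 4.1 and 4.2]{YX} prove it for uniform recovery on a fixed support
and for individual equal-height signals. Theirs are the only earlier proofs of
these two theorems that we know. The first quotes the null space
characterization of basis pursuit, linearizes $\|\cdot\|_1$ at $\bx$, and
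estimates the resulting inner product. The second also derives a sign-dependent
null space condition and argues by contradiction.

We prove both theorems in full. The original arguments are already short, and
the gain is that the linearization, the inner product estimate and the quoted
characterization all disappear. We discard the linear term at the outset, after
which only magnitudes have to be compared. The ingredients are not new. The
relation between the two subproblems goes back at least to \cite{LPLV}. The pair
of vectors to which we apply the hypothesis in Theorem \ref{uniform} is the pair
from the textbook proof that the null space property is necessary
\cite[Theorem 4.4]{FR}. The observation that ends the proof of Theorem
\ref{single} is standard in the study of $\ell_1$ uniqueness; see
\cite[Section 3.1]{ZYY}. Our contribution is to combine them, and no cited
result is assumed in the proofs.

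Section 2 recalls the algorithm, and section 3 gives the weighted bound. The
theorems are proved in section 4. Section 5 shows by example that a hypothesis
of their kind is needed, and section 6 concludes.

\bigskip

{\bf Notations.} For $T\subseteq\{1,\dots,n\}$ with complement $T^c$, the vector
$x_T\in\Rn$ agrees with $x$ on $T$ and is zero elsewhere. We call $x$
\emph{supported on $T$} if $x=x_T$, and \emph{feasible} if $Ax=A\bx$. We set
$\sgn(0)=0$.

\section{Preliminaries}
Write $p'(0)=p'(0+)$, and at a corner $t>0$ of $p$ let $p'(t)$ be any fixed
number between the one-sided derivatives. Since $p$ is concave and
non-decreasing, $0\le p'(t)\le p'(0)$. Iterative $\ell_1$ minimization
\cite{YX} starts from $x^{(0)}=\0$ and computes
\begin{equation}\label{IL1}
x^{(k+1)}=\arg\min_x\ \|x\|_1-\langle R(x^{(k)}),x\rangle
\quad\mbox{s.t.}\quad Ax=A\bx,
\end{equation}
where
$$
R(x)_i=\sgn(x_i)\Big(1-\frac{p'(|x_i|)}{p'(0)}\Big).
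$$

\begin{defin}
Basis pursuit uniquely recovers $z$ if $\|z\|_1<\|z'\|_1$ for every $z'\ne z$
with $Az'=Az$. The iteration (\ref{IL1}) uniquely recovers $\bx$ if $\bx$ is the
only solution of its subproblem for every $k\ge0$.
\end{defin}

\section{Weighted $\ell_1$ bound}
Suppose that basis pursuit uniquely recovers $\bx$. Since $R(\0)=\0$, the first
step of (\ref{IL1}) returns $\bx$, and the second minimizes
$$
F(x):=\|x\|_1-\langle R(\bx),x\rangle .
$$
This subproblem repeats for as long as it returns $\bx$. Hence it suffices to
prove that $F(x)>F(\bx)$ for every feasible $x\neq\bx$.

Put $w_i:=p'(|\bx_i|)/p'(0)$. These weights lie in $[0,1]$, and $w_i=1$
wherever $\bx_i=0$.

\begin{prop}\label{bound}
For every $x\in\Rn$,
\begin{equation}\label{key}
F(x)-F(\bx)\ \ge\ \sum_{i=1}^n w_i\big(|x_i|-|\bx_i|\big).
\end{equation}
\end{prop}

\begin{proof}
The $i$th term of $F(x)$ is $|x_i|-(1-w_i)\,\sgn(\bx_i)\,x_i$. It is at least
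$w_i|x_i|$, with equality when $x_i=\bx_i$.
\end{proof}

\section{Recovery results}
We begin with the main theorem of \cite{YX}.

\begin{thm}[Uniform recovery on a fixed support]\label{uniform}
Suppose that basis pursuit uniquely recovers every vector supported on a set
$T$. Then the iteration (\ref{IL1}) uniquely recovers every $\bx$ supported
on $T$.
\end{thm}

\begin{proof}
Let $x\ne\bx$ be feasible. The $i$th term of the sum in (\ref{key}) equals
$|x_i|$ for $i\notin T$, and is at least $-|\bx_i-x_i|$ for $i\in T$. Thus
$$
F(x)-F(\bx)\ \ge\ \|x-x_T\|_1-\|\bx-x_T\|_1 .
$$
The vectors $x-x_T$ and $\bx-x_T$ are distinct and have the same image under
$A$, and the second is supported on $T$. By hypothesis, the right-hand side is
positive.
\end{proof}

When the weights are constant on the support, the hypothesis is needed for
$\bx$ alone.

\begin{thm}[Equal-height signals]\label{single}
Suppose that the non-zero entries of $\bx$ share one absolute value, and that
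basis pursuit uniquely recovers $\bx$. Then the iteration (\ref{IL1}) uniquely
recovers $\bx$.
\end{thm}

\begin{proof}
Let $T=\{i:\bx_i\ne0\}$, and let $x\ne\bx$ be feasible. The weights equal some
$c\in[0,1]$ on $T$, so (\ref{key}) reads
$$
F(x)-F(\bx)\ \ge\ c\,\big(\|x\|_1-\|\bx\|_1\big)+(1-c)\,\|x_{T^c}\|_1 .
$$
This is a convex combination of two positive numbers. Indeed,
$\|x\|_1>\|\bx\|_1$ by hypothesis. And if $x_{T^c}$ were $\0$, then
$t\mapsto\|\bx+t(x-\bx)\|_1$ would be affine near $t=0$, where by hypothesis it
has a strict minimum.
\end{proof}

\begin{rmk}
The proofs use only that $R(\0)=\0$ and $R(\bx)_i=(1-w_i)\,\sgn(\bx_i)$, with
weights in $[0,1]$ that equal $1$ off the support of $\bx$ and, for Theorem
\ref{single}, are constant on it. They therefore cover DCA for the metric
$\|x\|_1-\|x\|_2$ \cite{YLHX}, an extension stated in \cite[Remark 4.1]{YX}.
There $R(\bx)=\bx/\|\bx\|_2$ for $\bx\neq\0$, and one takes
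$w_i=1-|\bx_i|/\|\bx\|_2$.
\end{rmk}

\begin{rmk}
In both proofs it is the sum in (\ref{key}) that is shown to be positive. So
both theorems also hold for reweighted $\ell_1$ minimization with the weights
$p'(|x^{(k)}_i|)$, started from $x^{(0)}=\0$.
\end{rmk}

\section{Numerical example}
Without equal heights, recovery of $\bx$ alone by basis pursuit is not enough.
Take the capped-$\ell_1$ metric $p(t)=\min\{t,2\}$ and
$$
A=\begin{pmatrix}1&0&-2\\0&1&2\end{pmatrix},\qquad \bx=(3,1,0).
$$
The feasible vectors are $x=(3+2t,\,1-2t,\,t)$ with $t\in\R$. They satisfy
$\|x\|_1\ge4+|t|$, so basis pursuit uniquely recovers $\bx$. Here
$R(\bx)=(1,0,0)$, and
$$
F(x)\ \ge\ |1-2t|+|t|\ \ge\ \tfrac12,
$$
with equality throughout exactly when $t=\frac12$. Hence
$x^{(2)}=(4,0,\frac12)$. Since $R(x^{(2)})=R(\bx)$, the iteration stays there
and never returns to $\bx$.

\section{Conclusions}
Both recovery theorems of Yin and Xin follow from the termwise bound
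(\ref{key}) and the definition of unique recovery. The bound also shows that
iterative $\ell_1$ minimization shares these guarantees with reweighted
$\ell_1$ minimization.

\end{document}
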